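# Segments and plateaus of solutions to anisotropic total variation regularization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least-squares problems regularized by the $\ell^1$-anisotropic total variation in any dimension. If the operator is bounded on $L^2$ and the data satisfy the hypothesis of Ring's one-dimensional theorem, then almost every point lies on an axis-parallel segment along which the solution is constant. On a box, an averaged roughness condition on the data forces the solution to have zero gradient, and only countably many values, outside a null set. A weaker form of the first result holds for every polyhedral norm.

**Mathematics Subject Classification.** 26B30, 47A52, 49J52, 49N45, 49N60.

## 1. Introduction

Total variation regularization, introduced by Rudin, Osher and Fatemi [20], tends to turn noisy data into staircases. We investigate this effect for the problem

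$$\min_u\ \frac12\|Ku-z\|_Y^2+\alpha\sum_{i=1}^n|D_iu|(\Omega),\tag{1.1}$$

where $\Omega\subset\mathbb R^n$ is a bounded domain, $\alpha>0$, and $K:L^p(\Omega)\to Y$ is bounded and linear.

Let $J$ be the duality mapping of $Y$. Ring [19] considered data with the following property.

> **(H)** For no $u\in BV(\Omega)\cap L^p(\Omega)$ does $K^*J(Ku-z)$ vanish on a set of positive measure.

His main theorem says that, for $n=1$, (H) forces the derivative of the solution $\bar u$ to vanish almost everywhere. For $n\ge2$ he could only exclude open sets on which all partial derivatives have a fixed non-zero sign. He noted that $\partial_1\bar u\,\partial_2\bar u=0$ would follow almost everywhere in the plane from a conjectured locality property of the divergence [19, Rem. 7].

Nikolova [18] treated discretized problems, and Briani, Chambolle, Novaga and Orlandi [8] described the intervals of constancy in one-dimensional denoising. In higher dimensions, flat zones of the isotropic model are known to occur at extrema (Jalalzai [14]) and, for small noise, away from an extended support of the clean image (Chambolle, Duval, Peyré and Poon [9]). Piecewise constant solutions exist when there are finitely many measurements [5, 6], and in anisotropic denoising of data that are already piecewise constant on rectangles [15, 17]. These results do not describe the solution at almost every point for general noisy data when $n\ge 2$.

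We prove three results of this kind. The first two assume $p\le2$ if $n\ge2$, which includes the standing assumption $p<n/(n-1)$ of [19].

1. Under (H), in every dimension, almost every point lies on an axis-parallel segment along which $\bar u$ is constant (Theorem 1). This contains both theorems of [19]. It is stronger than the statement left open there, since it gives constancy on segments and not only a vanishing derivative. The conjectured locality property itself is false.

2. For $n\ge2$, (H) does not imply $\nabla\bar u=0$. When $\Omega$ is a box, we give a deterministic roughness condition which does, and which also implies that $\bar u$ takes countably many values outside a null set (Theorem 2). For denoising, the condition holds for a generic continuous datum, and for any image in $BV\cap L^2$ perturbed by a Brownian sheet or a sum of Weierstrass functions. If such a datum is in $L^n$, the solution is locally constant on an open set of full measure.

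3. If the $\ell^1$-norm in (1.1) is replaced by any polyhedral norm, then for every $p<\infty$, (H) forces $\nabla\bar u$ almost everywhere into the set where that norm is not differentiable (Theorem 3).

We make no staircasing claim for the Euclidean norm in dimension $n\ge2$.

Section 2 collects facts on $BV(\Omega)$ and proves a one-dimensional lemma. In Section 3 we derive an optimality system which can be restricted to almost every coordinate line. Sections 4, 5 and 6 contain the three theorems.

## 2. The space $BV(\Omega)$ and one-dimensional sections

Throughout, $\Omega\subset\mathbb R^n$ is bounded, open and connected. A *box* is a product of $n$ bounded open intervals. We write $|E|$ for Lebesgue measure and work with Borel representatives. For $u\in BV(\Omega)$, $Du=(D_1u,\dots,D_nu)$ is the distributional gradient, and $\nabla u=(\partial_1u,\dots,\partial_nu)$ is the density of its absolutely continuous part. For a norm $\varphi$ on $\mathbb R^n$ put

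$$TV_\varphi(u)=\int_\Omega\varphi(Du)=\int_\Omega\varphi\Big(\frac{dDu}{d|Du|}\Big)\,d|Du|.$$

The $\ell^1$-norm gives $TV(u)=\sum_i|D_iu|(\Omega)$. When a direction $i$ is fixed, we write $x=(s,x')$ with $s=x_i$, and call $u_{x'}=u(\cdot,x')$ a *section* of $u$.

**Proposition 1.** *Let $u\in BV(\Omega)$.*

1. Chain rule: *If $\beta\in C^1(\mathbb R)$ has bounded derivative, then $D(\beta(u))=\kappa\,Du$ for a Borel function $\kappa$ with values in $\beta'(\mathbb R)$.*
2. Sections: *For almost every $x'$, $u_{x'}$ has bounded variation and $\partial_iu(\cdot,x')$ is the density of the absolutely continuous part of $Du_{x'}$. Integrating $Du_{x'}$ and $|Du_{x'}|$ over $x'$ gives $D_iu$ and $|D_iu|$.*
3. Approximation: *If $u$ is bounded, there are bounded, locally Lipschitz $w_k\in W^{1,1}(\Omega)$ with $w_k\to u$ in $L^2$ and $TV(w_k)\to TV(u)$. On a box they can be taken Lipschitz.*
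4. Differentiability: *For almost every $x$, the functions $y\mapsto(u(x+ry)-u(x))/r$ converge to $\nabla u(x)\cdot y$ in $L^1_{\rm loc}(\mathbb R^n)$ as $r\downarrow0$.*

See [3, Th. 3.96, Sect. 3.11, Th. 3.9, Th. 3.83]. Item 3 also uses Reshetnyak's continuity theorem [3, Th. 2.39] and truncation.

The points lying on a segment of constancy in direction $e_i$ form the Borel set

$$\Sigma_i(u)=\{x\in\Omega:\ \text{for some }\delta>0,\ u(x+se_i)=u(x)\text{ for a.e. }s\in(-\delta,\delta)\}.$$

On almost every line parallel to $e_i$, the set $\Omega\setminus\Sigma_i(u)$ agrees with $\operatorname{supp}Du_{x'}$ up to a null set. In particular, $\partial_iu=0$ almost everywhere on $\Sigma_i(u)$.

We call $\beta\in C^1(\mathbb R)$ *admissible* if $\beta'$ is bounded and nonnegative. A function $\lambda\in W^{1,1}(a,b)$, taken continuous on $[a,b]$, *calibrates* $v\in BV(a,b)$ if $|\lambda|\le1$ and $\lambda\,Dv=|Dv|$.

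**Lemma 1.** *Let $\lambda$ calibrate $v$, and put $h=-\lambda'$.*

(i) *We have $h=0$ almost everywhere on $\operatorname{supp}Dv$. Each point of $(a,b)$ has a neighborhood on which $Dv\ge0$ or $Dv\le0$.*

(ii) *We have*
$$\iint_{a<s<t<b}\chi_{\{v(t)>v(s)\}}\,\big(h(t)-h(s)\big)\,ds\,dt\ge0.$$

(iii) *Let $\tilde\lambda$ calibrate $\tilde v$, and put $\tilde h=-\tilde\lambda'$. If $\lambda$ and $\tilde\lambda$ vanish at $a$ and $b$, then $\int_{\{\tilde v>v\}}(\tilde h-h)\ge0$.*

*Proof.* (i) By continuity $|\lambda|=1$ on $\operatorname{supp}Dv$, and $\lambda'=0$ almost everywhere on $\{|\lambda|=1\}$. Moreover $Dv=\lambda|Dv|$, and near any given point $\lambda$ omits one of the values $\pm1$.

For (ii) and (iii), let $\beta$ be admissible, with $0\le\beta\le1$ and $\beta=0$ on $(-\infty,0]$. It suffices to prove the inequalities with $\beta$ in place of $\chi_{(0,\infty)}$ and then use dominated convergence.

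(ii) Take $v$ right-continuous. For a continuity point $s$, the function $w=\beta(v-v(s))$ satisfies $w(s+)=0$ and, by the chain rule, $\lambda Dw=|Dw|$. Hence

$$\int_s^b wh=|Dw|((s,b))-\lambda(b)w(b-)\ge0.$$

For a continuity point $t$, the function $w=\beta(v(t)-v)$ satisfies $w(t-)=0$ and $\lambda Dw=-|Dw|$. Hence

$$-\int_a^t wh=|Dw|((a,t))-\lambda(a)w(a+)\ge0.$$

Integrate the first inequality over $s$ and the second over $t$, and add.

(iii) We have $D(\beta(\tilde v-v))=\kappa(D\tilde v-Dv)$ with $\kappa\ge0$. Integration by parts gives

$$\int_a^b\beta(\tilde v-v)(\tilde h-h)=\int\kappa\,\big(|D\tilde v|-\lambda D\tilde v\big)+\int\kappa\,\big(|Dv|-\tilde\lambda Dv\big)\ge0.\qquad\square$$

## 3. Problem formulation and optimality systems

Let $1\le p<\infty$ and $1/p+1/q=1$. Let $Y$ be a Banach space with strictly convex dual, so that $J$ is the Gâteaux derivative of $\frac12\|\cdot\|_Y^2$. Given a bounded linear $K:L^p(\Omega)\to Y$ and $z\in Y$, consider

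$$\text{minimize }\ \tfrac12\|Ku-z\|_Y^2+\alpha\,TV_\varphi(u)\quad\text{over }u\in BV(\Omega)\cap L^p(\Omega).\tag{P}$$

Conditions for existence are given in [19, Prop. 2]. Our results apply to every solution $\bar u$. We write

$$g=\alpha^{-1}K^*J(z-K\bar u)\in L^q(\Omega).$$

By convexity, optimality means that $TV_\varphi(w)-TV_\varphi(\bar u)\ge\int g(w-\bar u)$ for all competitors $w$. By homogeneity, this is equivalent to

$$\int_\Omega gw\le TV_\varphi(w)\quad\text{for all }w\in BV(\Omega)\cap L^p(\Omega),\quad\text{with equality for }w=\bar u.\tag{O}$$

The pair $(-\bar u,-g)$ also satisfies (O). Arguments "by symmetry" refer to this fact.

**Lemma 2.** *Equality holds in* (O) *for $w=\beta(\bar u)$ with $\beta$ admissible, and for $w=\chi_{\{\bar u>t\}}$ with $t\in\mathbb R$.*

*Proof.* We may assume $\beta'\le1$. The chain rule gives $TV_\varphi(\bar u)=TV_\varphi(\beta(\bar u))+TV_\varphi(\bar u-\beta(\bar u))$. So the inequalities (O) for these two functions add up to an equality, and both are equalities. For the second claim, let $\beta\to\chi_{(t,\infty)}$ boundedly and pointwise, and use the lower semicontinuity of $TV_\varphi$. $\square$

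The multiplier in [19, Prop. 3] is only known to have a divergence in $L^q$. We now select a multiplier for which each term of the divergence is a function.

**Proposition 2.** *Let $\varphi$ be the $\ell^1$-norm, and let $p\le2$ if $n\ge2$. There is $\lambda\in L^\infty(\Omega)^n$ such that each $g_i:=-D_i\lambda_i$ belongs to $L^1_{\rm loc}(\Omega)$, and:*

$(\mathrm O_1)$ $\ g=g_1+\dots+g_n$;

$(\mathrm O_2)$ *for each $i$ and almost every line parallel to $e_i$, the section of $\lambda_i$ calibrates the section of $\bar u$ on every interval compactly contained in $\Omega$.*

*If $\Omega$ is a box, we can also arrange that $g_i\in L^1(\Omega)$ and that these sections of $\lambda_i$ vanish at both endpoints.*

*Proof.* If $\Omega=(a,b)$, put $\lambda(s)=-\int_a^sg$. Testing (O) with $\pm1$ and $\pm\chi_{(a,s)}$ gives $\lambda(b)=0$ and $|\lambda|\le1$. Also $\int\lambda\,D\bar u=\int g\bar u=|D\bar u|(\Omega)$. This settles $n=1$. From now on $p\le2$, so $g\in L^2(\Omega)$.

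*Step 1: regularization.* By (O) and the Hahn–Banach theorem, there is $\hat\lambda\in L^\infty(\Omega)^n$ with $|\hat\lambda_i|\le1$ and

$$\int_\Omega\hat\lambda\cdot\nabla w=\int_\Omega gw\qquad\text{for all }w\in W^{1,1}(\Omega)\cap L^2(\Omega).$$

Put $v=\arctan\bar u$, and let $w_k$ approximate $v$ as in Proposition 1.3. Choose open sets $U_k\Subset\Omega$ increasing to $\Omega$; on a box take $U_k=\Omega$ instead. Choose $\varepsilon_k\downarrow0$ with $\varepsilon_k\int_{U_k}|\nabla w_k|^2\to0$, and set

$$\Phi_k(t)=\sqrt{\varepsilon_k^2+t^2}+\frac{\varepsilon_k}2t^2,\qquad F_k(w)=\int_{U_k}\Big(\sum_i\big[\Phi_k(\partial_iw)-\hat\lambda_i\partial_iw\big]+\frac12(w-v)^2\Big).$$

Since $|t|-\hat\lambda_it\ge0$, the convex functional $F_k$ is coercive on $H^1(U_k)$ and has a minimizer $v_k$. The same inequality gives

$$F_k(v_k)\le F_k(w_k)\le TV(w_k)-\int_\Omega gw_k+o(1).$$

The right-hand side tends to zero by Lemma 2. Consequently

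$$\int_{U_k}\big(\varepsilon_k|\nabla v_k|^2+(v_k-v)^2\big)\to0.\tag{3.1}$$

Put $\lambda_i^k=\Phi_k'(\partial_iv_k)$ and $g^k=g+v-v_k$. Then $|\lambda_i^k|\le1+\varepsilon_k|\partial_iv_k|$, and the last term tends to zero in $L^2(U_k)$. The Euler equation gives

$$\int_{U_k}\lambda^k\cdot\nabla w=\int_{U_k}g^kw\tag{3.2}$$

for $w\in C_c^\infty(U_k)$, and on a box for all $w\in H^1(\Omega)$.

*Step 2: a bound for each term of the divergence.* For fixed $k$, $\Phi_k''$ lies between two positive constants. Difference quotients therefore give $v_k\in H^2_{\rm loc}(U_k)$, see [12, Sect. 8.3.1]. Thus $\lambda^k\in H^1_{\rm loc}$ and

$$\partial_j\lambda_i^k\,\partial_i\lambda_j^k=\Phi_k''(\partial_iv_k)\,\Phi_k''(\partial_jv_k)\,(\partial_i\partial_jv_k)^2\ge0.\tag{3.3}$$

Write $A_i=\partial_i\lambda_i^k$, without summation. The identity

$$A_iA_j-\partial_j\lambda_i^k\,\partial_i\lambda_j^k=D_i(\lambda_i^kA_j)+D_j(\lambda_j^kA_i)-D_iD_j(\lambda_i^k\lambda_j^k)\tag{3.4}$$

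holds for smooth fields by the product rule, and for $H^1_{\rm loc}$ fields by mollification. Fix $\eta\in C_c^\infty(\Omega)$ and take $k$ large. Testing (3.4) with $\eta^2$ and using (3.3), we get

$$\int\eta^2A_iA_j\ge-\int\Big(2\eta\,\partial_i\eta\,\lambda_i^kA_j+2\eta\,\partial_j\eta\,\lambda_j^kA_i+\partial_i\partial_j(\eta^2)\,\lambda_i^k\lambda_j^k\Big).$$

Put $N_k^2=\sum_i\|\eta A_i\|_{L^2}^2$. We have $\sum_iA_i=-g^k$, and $\lambda^k$ is bounded in $L^2$ on the support of $\eta$. Summing over $i\ne j$ therefore gives

$$N_k^2\le\|\eta g^k\|_{L^2}^2+C(N_k+1),$$

with $C$ independent of $k$. Hence $N_k$ is bounded.

*Step 3: passage to the limit.* Along a subsequence, $\lambda^k\rightharpoonup\lambda$ and $-\partial_i\lambda_i^k\rightharpoonup g_i=-D_i\lambda_i$ in $L^2_{\rm loc}(\Omega)$. Step 1 gives $|\lambda_i|\le1$ and $(\mathrm O_1)$. Almost every section of $\lambda_i$ in direction $e_i$ is locally absolutely continuous, and its derivative is the section of $-g_i$.

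Let $0\le\eta\in C_c^\infty(\Omega)$. We use lower semicontinuity, the inequality $t\Phi_k'(t)\ge|t|-\varepsilon_k$, and the strong convergence (3.1):

$$\int\eta\,d|D_iv|\le\liminf_k\int\eta\,\lambda_i^k\,\partial_iv_k=-\lim_k\int v_k\,\partial_i(\eta\lambda_i^k)=-\int v\,D_i(\eta\lambda_i).$$

Integration by parts along lines turns this into

$$\int dx'\int\eta\,\big(|Dv_{x'}|-\lambda_i(\cdot,x')\,Dv_{x'}\big)\le0.$$

The measure in parentheses is nonnegative. Using countably many $\eta$, we see that it vanishes for almost every $x'$. Since $Dv_{x'}=\kappa\,D\bar u_{x'}$ with $\kappa>0$, we obtain $(\mathrm O_2)$.

*Step 4: boxes.* Extend $v_k$ and $g^k$ to $\mathbb R^n$ by repeated even reflection in the faces. As $\Phi_k'$ is odd and (3.2) holds for all $w\in H^1(\Omega)$, the extensions satisfy $-\operatorname{div}\lambda^k=g^k$ on $\mathbb R^n$. Moreover, $\lambda_i^k$ is odd with respect to the faces normal to $e_i$. Step 2 now applies to every $\eta\in C_c^\infty(\mathbb R^n)$, so $g_i\in L^2_{\rm loc}(\mathbb R^n)$. Almost every section of $\lambda_i$ is continuous on $\mathbb R$ and odd about both endpoints. It therefore vanishes there. $\square$

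*Remark 1.* The identity (3.4) is a standard tool in second-order estimates for quasilinear equations; see [4, 11, 13]. Those estimates use ellipticity conditions which degenerate in our limit. Here the sign in (3.3) still controls the diagonal derivatives. On a box, the splitting is also close in spirit to the positivity criteria for sums of maximal monotone operators in [7].

We shall also need the inequality behind the classical density estimates for level sets (compare [10]).

**Lemma 3.** *Let $n\ge2$, let $\varphi$ be any norm, and let $E=\{\bar u>t\}$. For every Lipschitz $\eta\ge0$ with compact support in $\Omega$,*

$$\int\eta\,\varphi(D\chi_E)\le\int_Eg\eta+\int_E\varphi(\nabla\eta).\tag{3.5}$$

*Let $d$ be the distance from a compact set, with $\{d\le r\}\subset\Omega$, and put $V(\rho)=|E\cap\{d<\rho\}|$. With a constant $C_0=C_0(n,\varphi)$,*

$$V(\rho)^{1-1/n}\le C_0\Big(V'(\rho)+\int_{E\cap\{d<\rho\}}|g|\Big)\quad\text{for a.e. }\rho\in(0,r).\tag{3.6}$$

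*Proof.* We may assume $\eta\le1$. Apply (O) to $(1-\eta)\chi_E$, whose derivative is $(1-\eta)D\chi_E-\chi_E\nabla\eta\,dx$. Comparing with the equality for $\chi_E$ gives (3.5). The Sobolev inequality on $\mathbb R^n$ then yields

$$\|\eta\chi_E\|_{L^{n/(n-1)}}\le C_0\int_E\big(|\nabla\eta|+|g|\eta\big).$$

Take $\eta=\min\{1,(\rho-d)_+/h\}$ and let $h\downarrow0$. $\square$

Integrating the derivative of the monotone function $V^{1/n}$ shows that

$$V>0\ \text{ and }\ V^{1-1/n}\le2C_0V'\ \text{ a.e. on }(0,r)\quad\Longrightarrow\quad V(r)\ge\Big(\frac r{2nC_0}\Big)^n.\tag{3.7}$$

## 4. The case of a general domain

In this section and the next, $\varphi$ is the $\ell^1$-norm and $\Sigma_i=\Sigma_i(\bar u)$.

**Theorem 1.** *Let $n\ge1$, with $p\le2$ if $n\ge2$, and let $\bar u$ solve* (P) *for the $\ell^1$-norm. Then*

$$K^*J(K\bar u-z)=0\quad\text{almost everywhere on }\Omega\setminus(\Sigma_1\cup\dots\cup\Sigma_n).\tag{4.1}$$

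*If* (H) *holds, then almost every point of $\Omega$ is the midpoint of an axis-parallel segment on which $\bar u$ is almost everywhere constant. In particular, $\partial_1\bar u\cdots\partial_n\bar u=0$ almost everywhere.*

*Proof.* Take $\lambda$ from Proposition 2. By $(\mathrm O_2)$ and Lemma 1(i), on almost every line parallel to $e_i$ the function $g_i$ vanishes almost everywhere on $\operatorname{supp}D\bar u_{x'}$. By Fubini's theorem, $g_i=0$ almost everywhere outside $\Sigma_i$. Now $(\mathrm O_1)$ gives (4.1). Under (H), the set in (4.1) must be null. $\square$

*Remark 2.* For $n=1$ we recover [19, Th. 1], with $\bar u$ locally constant on an open set of full measure. For one-dimensional denoising, this refinement is contained in [8, Prop. 4.2]. If (H) is assumed only for open sets, (4.1) shows that $\bigcup_i\Sigma_i$ meets every nonempty open subset of $\Omega$ in positive measure. This implies [19, Th. 2]. Remark 4 below shows that one direction of constancy is all that (H) can give.

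*Remark 3.* Conjecture 1 of [19] asserts that a bounded planar field with divergence in $L^q$ has zero divergence almost everywhere on any measurable set where it is constant. This fails, by a theorem of Alberti [1]: every bounded Borel field on $\Omega$ agrees, outside a set of arbitrarily small measure, with the gradient of a $C^1$ function whose gradient is bounded. Choose such a function $\psi$ with $\nabla\psi=(0,x_1)$ on a set $E$ of positive measure. The field $(x_1-\partial_2\psi,\ \partial_1\psi)$ vanishes on $E$ and has divergence $1$. This lack of locality is known; see also [2]. It is the reason for selecting a special multiplier.

The two applications considered in [19] now read as follows. In both, (H) is verified as in that paper.

**Proposition 3** (Denoising). *Let $Y=L^2(\Omega)$, $p=2$ and $K=\mathrm{id}$. If $z$ agrees with no function in $BV(\Omega)$ on a set of positive measure, then $\bigcup_i\Sigma_i$ has full measure.*

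*Proof.* Here $K^*J(Ku-z)=u-z$, so (H) holds. $\square$

**Proposition 4** (Deblurring). *Let $Y=L^2(\Omega)$, $p=2$ and $Ku=\int_\Omega k(\cdot-x)u(x)\,dx$, with $k$ even and real analytic on $\mathbb R^n$. If $K$ is injective and $z\notin K(BV\cap L^2)$, then $\bigcup_i\Sigma_i$ has full measure.*

*Proof.* The function $K^*J(Ku-z)=K(Ku-z)$ is analytic. If it vanishes on a set of positive measure, it vanishes identically, and then $z=Ku$. So (H) holds. $\square$

## 5. The case of a box

To obtain constancy in all directions, we need noise that stays irregular after averaging over cross-sections. Let $\Omega$ be a box. Fix a direction $i$ and write $\Omega=I\times\Omega'$. For $n=1$, $\Omega'$ is a point of measure one.

**Definition.** A *tangent* of $f\in L^1(\Omega)$ at $y\in I$ is a weak limit $\zeta$ in $L^1((0,1)\times\Omega')$ of functions

$$\zeta_k(\sigma,x')=\frac{f(y+\delta_k\sigma,x')-c_k(x')}{m_k},\qquad c_k\in L^1(\Omega'),\quad0<\delta_k\to0,\quad\frac{m_k}{\delta_k}\to+\infty.\tag{5.1}$$

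We call $f$ *rough in direction $i$* if almost every $y\in I$ has the following property. For each measurable $S\subset\Omega'$ of positive measure, there is a tangent $\zeta$ at $y$ such that $\sigma\mapsto\int_S\zeta(\sigma,x')\,dx'$ is not almost everywhere equal to a monotone function. We call $f$ *rough* if it is rough in all $n$ directions.

Roughness is preserved under multiplication by non-zero constants. It is also preserved under addition of any $w\in BV(\Omega)$. Indeed, let $c_k(x')$ be the mean of $w_{x'}$ over $(y,y+\delta_k)$. Then the rescaling (5.1) of $w$ has $L^1$-norm at most

$$m_k^{-1}\,|D_iw|\big((y,y+\delta_k)\times\Omega'\big).$$

For almost every $y$ this is $O(\delta_k/m_k)$, by Lebesgue's differentiation theorem.

The next inequality says that, across any slab, $g$ increases on average over the pairs of points between which $\bar u$ increases.

**Lemma 4.** *Let $\Omega$ be a box. Under the assumptions of Proposition 2, for every $(a,b)\subset I$,*

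$$\int_{\Omega'}\iint_{a<s<t<b}\chi_{\{\bar u(t,x')>\bar u(s,x')\}}\,\big(g(t,x')-g(s,x')\big)\,ds\,dt\,dx'\ge0.\tag{5.2}$$

*Proof.* By $(\mathrm O_1)$ it suffices to prove (5.2) for each $g_j\in L^1(\Omega)$ in place of $g$. For $j=i$, apply Lemma 1(ii) with $x'$ fixed. For $j\ne i$, fix $s$, $t$ and all coordinates of $x'$ except $x_j$. This determines two lines parallel to $e_j$. For almost every such choice, the sections of $\lambda_j$ on both lines are calibrations which vanish at the endpoints. By Lemma 1(iii), the integral over $x_j$ is nonnegative. Fubini's theorem completes the proof. $\square$

**Theorem 2.** *Let $\Omega\subset\mathbb R^n$ be a box, let $p\le2$ if $n\ge2$, and let $\bar u$ solve* (P) *for the $\ell^1$-norm. Suppose that $K^*J(Ku-z)$ is rough for every $u\in BV(\Omega)\cap L^p(\Omega)$, or merely for $u=\bar u$. Then:*

1. *every $\Sigma_i$ has full measure, so $\nabla\bar u=0$ almost everywhere;*
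2. *$\bar u$ takes only countably many values outside a null set;*
3. *if $g\in L^n(\Omega)$, in particular if $p\le n/(n-1)$, then $\bar u$ has a representative which is locally constant on an open set of full measure.*

*Proof.* 1. Fix $i$. By the density theorem on lines and Fubini's theorem, almost every $y\in I$ has the following property. For almost every $x'$, either $(y,x')\in\Sigma_i$, or $y$ is a density point of $\operatorname{supp}D\bar u_{x'}$. Fix such a $y$ at which the roughness property of $g$ also holds.

By Lemma 1(i), the points $x'$ of the second kind fall into two sets $S^+$ and $S^-$, according as $D\bar u_{x'}\ge0$ or $D\bar u_{x'}\le0$ near $y$. We show that both sets are null.

Let $\zeta$ be any tangent of $g$ at $y$, obtained from a sequence (5.1). For $0<\sigma<\tau<1$ put

$$\chi_k(\sigma,\tau,x')=\chi_{\{\bar u(y+\delta_k\tau,x')>\bar u(y+\delta_k\sigma,x')\}}.$$

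Outside a null set, $\chi_k=1$ exactly when $D\bar u_{x'}$ gives positive mass to the interval $(y+\delta_k\sigma,y+\delta_k\tau)$. If $x'\in S^+$, this happens for all large $k$, because the interval meets the support by density. If $x'\in S^-$ or $(y,x')\in\Sigma_i$, it fails for all large $k$. Hence $\chi_k\to\chi_{S^+}(x')$ almost everywhere. In particular, $S^+$ is measurable.

Let $0<a<b<1$, and apply (5.2) on $(y+\delta_ka,y+\delta_kb)$. The functions $c_k$ cancel, and we get

$$\int_{\Omega'}\iint_{a<\sigma<\tau<b}\chi_k\,\big(\zeta_k(\tau,x')-\zeta_k(\sigma,x')\big)\,d\sigma\,d\tau\,dx'\ge0.$$

A weakly convergent sequence in $L^1$ is equi-integrable. By Egorov's theorem we may therefore replace $\chi_k$ by $\chi_{S^+}$, with an error tending to zero. With $\theta(\sigma)=\int_{S^+}\zeta(\sigma,x')\,dx'$, the limit is

$$0\le\iint_{a<\sigma<\tau<b}\big(\theta(\tau)-\theta(\sigma)\big)\,d\sigma\,d\tau=\int_a^b(2\sigma-a-b)\,\theta(\sigma)\,d\sigma.$$

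For $a=c-h$ and $b=c+h$, the last integral is the derivative at $c$ of the convolution of $\theta$ with the kernel $s\mapsto(h^2-s^2)_+$. So these convolutions are nondecreasing on $(h,1-h)$. Normalizing the kernel and letting $h\downarrow0$, we find that $\theta$ is nondecreasing.

This holds for every tangent $\zeta$, and $S^+$ does not depend on $\zeta$. Roughness therefore forces $S^+$ to be null. By symmetry, $S^-$ is null too. Thus $(y,x')\in\Sigma_i$ for almost all $y$ and $x'$.

2. Let $P_k$ be the set of $x\in\Omega$ for which $\{\bar u=\bar u(x)\}$ meets the plane $x+\operatorname{span}(e_1,\dots,e_k)$ in positive $k$-dimensional measure. Then $P_1\supset\Sigma_1$ has full measure. Suppose that $P_k$ has full measure. For almost every $x$, we have $x\in\Sigma_{k+1}$ and $x+se_{k+1}\in P_k$ for almost all small $s$. Fubini's theorem gives $x\in P_{k+1}$.

Hence $P_n$ has full measure. So almost every point belongs to a set $\{\bar u=t\}$ of positive measure, and there are only countably many such sets.

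3. For $n=1$ this follows from part 1. Let $n\ge2$. By part 2, almost every $x_0$ is a density point of some set $\{\bar u=t\}$. Apply Lemma 3 with $E=\{\bar u>t\}$ and $d(x)=|x-x_0|$. Then $V(r)=o(r^n)$. By Hölder's inequality, the integral in (3.6) is at most $\|g\|_{L^n(B_r(x_0))}V(\rho)^{1-1/n}$. For small $r$ we thus have $V^{1-1/n}\le2C_0V'$ almost everywhere on $(0,r)$.

By (3.7), $V(\rho)=0$ for some $\rho>0$. Hence $\bar u\le t$ almost everywhere near $x_0$. By symmetry, $\bar u\ge t$ almost everywhere near $x_0$. $\square$

For denoising, the hypothesis involves only the noise.

**Proposition 5** (Denoising). *Let $\Omega$ be a box, $Y=L^2(\Omega)$, $p=2$ and $K=\mathrm{id}$. Let $z=z_0+\xi$, where $z_0\in BV(\Omega)\cap L^2(\Omega)$ and $\xi\in L^2(\Omega)$ is rough. Then conclusions 1 and 2 of Theorem 2 hold for every $\alpha>0$. Conclusion 3 holds if $z\in L^n(\Omega)$, which is automatic for $n\le2$.*

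*Proof.* The function $\alpha g=\xi+(z_0-\bar u)$ is rough. It remains to show that $z\in L^n$ implies $\bar u\in L^n$ when $n\ge3$. Let $u_M$ be the truncation of $\bar u$ at $\pm M$. Lemma 2 and uniform approximation by admissible functions give $\int(z-\bar u)|u_M|^{n-2}u_M\ge0$. Hence $\|u_M\|_{L^n}^n\le\|z\|_{L^n}\|u_M\|_{L^n}^{n-1}$, and we let $M\to\infty$. $\square$

**Proposition 6** (Rough noise). *Let $\Omega=(0,1)^n$. The following functions are rough:*

1. *$\omega(x_1)+\dots+\omega(x_n)$, where $\omega(s)=\sum_{j\ge0}2^{-\gamma j}\cos(2\pi2^js)$ and $0<\gamma<1$;*
2. *almost every sample of the Brownian sheet $B$;*
3. *all members of a dense $G_\delta$ subset of $C(\overline\Omega)$, and likewise of $L^2(\Omega)$.*

*Proof.* It suffices to consider direction $1$.

1. The terms $\omega(x_j)$ with $j\ge2$ are absorbed in $c_k$. Since $\omega$ is $\gamma$-Hölder continuous, a subsequence of

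$$\theta_k(\sigma)=2^{\gamma k}\big(\omega(y+2^{-k}\sigma)-\omega(y)\big)$$

converges uniformly on $[0,1]$ to some $\theta$. The terms of the series with $j<k$ contribute to $\theta_k$ a function whose Lipschitz constant is bounded independently of $k$. The other terms contribute a Fourier coefficient of modulus $2^{-\gamma l-1}$ at frequency $2^l$. Therefore $|\hat\theta(2^l)|\ge2^{-\gamma l-1}-C2^{-l}$ for all $l\ge0$. A bounded monotone function has coefficients $O(2^{-l})$ at these frequencies, so $\theta$ is not monotone.

2. Put $\zeta^*(\sigma,x')=\sigma(1-\sigma)x_2\cdots x_n$. A function with tangent $\zeta^*$ at almost every $y$ is rough in direction $1$. Fix $y$. For large $k$, the field

$$B_k(\sigma,x')=\sqrt k\,\big(B(y+\sigma/k,x')-B(y,x')\big)$$

is again a Brownian sheet. The function $\zeta^*$ lies in its Cameron–Martin space, hence in the support of its law. So for each $\varepsilon>0$ the events $\{\|B_k-\zeta^*\|_\infty<\varepsilon\}$ have the same positive probability, and infinitely many of them occur with positive probability.

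This is a tail event for the independent increments of $B$ over the slabs $y+\frac1{k+1}\le x_1\le y+\frac1k$. It therefore has probability one. Thus, almost surely, a subsequence of $B_k$ converges uniformly to $\zeta^*$. By Fubini's theorem, almost every sample has this property at almost every $y$.

3. Let $X$ be either space. For $f\in X$, let $O_k(f)$ be the set of $y\in(0,1)$ for which there are $0<\delta<\min\{1/k,1-y\}$, $m>k\delta$ and $c\in L^1(\Omega')$ with

$$\big\|m^{-1}\big(f(y+\delta\,\cdot,\cdot)-c\big)-\zeta^*\big\|_{L^1}<1/k.$$

The set $\{(f,y):y\in O_k(f)\}$ is open. By Fatou's lemma, $f\mapsto|O_k(f)|$ is lower semicontinuous. So $\{f:|O_k(f)|=1\text{ for all }k\}$ is a $G_\delta$ set, and its members have tangent $\zeta^*$ at almost every $y$. This set is dense, since it contains $f_0+\varepsilon B$ for all $f_0\in C^\infty(\overline\Omega)$, all $\varepsilon>0$ and any sample $B$ as in part 2. $\square$

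*Remark 4* (Sharpness). The function $\omega$ agrees with no $BV$ function on a set of positive measure. Otherwise, take a density point $y$ of that set at which the $BV$ function is differentiable and equals $\omega$. Then $\theta_k\to0$ in measure, contradicting $\theta\ne0$.

Now let $n\ge2$, $\Omega=(0,1)^n$ and $\alpha<1/8$, and denoise

$$z=x_1+\dots+x_{n-1}+\xi,\qquad\xi=\varepsilon\,\omega(x_1)\cdots\omega(x_n),$$

with $\varepsilon>0$ so small that $|\xi|\le\alpha$. On almost every line in each coordinate direction, $z$ agrees with no $BV$ function on a set of positive measure. In particular, (H) holds.

Put $a=\sqrt{2\alpha}$ and $T(s)=\min\{\max\{s,a\},1-a\}$. The solution is $\bar u=T(x_1)+\dots+T(x_{n-1})$. Indeed, the functions

$$\lambda_i=\frac1\alpha\int_0^{x_i}(T(s)-s)\,ds\quad(i<n),\qquad\lambda_n=-\frac1\alpha\int_0^{x_n}\xi(x_1,\dots,x_{n-1},s)\,ds$$

satisfy $(\mathrm O_1)$, $(\mathrm O_2)$ and the endpoint conditions. Integration by parts along lines then gives (O). On $(a,1-a)^n$ we have $\nabla\bar u=(1,\dots,1,0)$. So Theorem 1 cannot be improved to two directions of constancy, and irregularity along individual lines cannot replace roughness in Theorem 2.

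## 6. The case of a polyhedral norm

For other norms, and for $p>2$, a blow-up argument still gives the statement of Theorem 1 about derivatives. Let $\mathcal F_\varphi$ be the set of vectors in a neighborhood of which $\varphi$ agrees with a linear function.

**Theorem 3.** *Let $n\ge1$, $1\le p<\infty$, and let $\bar u$ solve* (P) *for a norm $\varphi$. Then $g=0$ almost everywhere on $\{\nabla\bar u\in\mathcal F_\varphi\}$. If $\varphi$ is polyhedral and* (H) *holds, then for almost every $x$ the norm $\varphi$ is not differentiable at $\nabla\bar u(x)$.*

*Proof.* A polyhedral norm is differentiable exactly on $\mathcal F_\varphi$, so the second claim follows from the first. By Theorem 1 we may assume $n\ge2$.

Consider a Lebesgue point of $g$ at which Proposition 1.4 holds and $\nabla\bar u\in\mathcal F_\varphi$. After translating and rotating the whole problem, this point is $0$ and $\nabla\bar u(0)$ is a positive multiple of $e_n$. Write $x=(x',x_n)$ and $E=\{\bar u>\bar u(0)\}$. Then

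$$\chi_{E/r}\to\chi_{\{x_n>0\}}\quad\text{and}\quad g(r\,\cdot)\to g(0)\qquad\text{in }L^1_{\rm loc}(\mathbb R^n)\text{ as }r\downarrow0.\tag{6.1}$$

Let $\varphi(\nu)=\ell\cdot\nu$ near $e_n$. The function $\Psi(\nu)=\varphi(\nu)-\ell\cdot\nu$ is nonnegative and sublinear. For some $\varepsilon>0$, it vanishes at $(\nu',1)$ whenever $|\nu'|\le\varepsilon$. Since

$$\int\eta\,\varphi(D\chi_E)\ge\int\eta\,\ell\cdot D\chi_E=-\int_E\ell\cdot\nabla\eta,$$

inequality (3.5) gives

$$\int_Eg\eta\ge-\int_E\Psi(-\nabla\eta).\tag{6.2}$$

Let $r$ be small. Define $V$ as in Lemma 3, with $d$ the distance from the disc $\{x_n=-2r,\ |x'|\le3r/\varepsilon\}$. Put $G=\int_{E\cap\{d<r\}}|g|$. By (6.1), both $V(r)$ and $G$ are $o(r^n)$. If $V'>G$ almost everywhere on $(0,r)$, then (3.6) and (3.7) give $V(r)\ge(r/(2nC_0))^n$, which is false for small $r$. So there is $\rho\in(0,r)$ with $V'(\rho)\le G$.

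Put $\eta_0=(r-x_n-\varepsilon|x'|)_+$. Then $\Psi(-\nabla\eta_0)=0$ almost everywhere. We insert

$$\eta=\eta_0\,\min\{1,(x_n+2r-\rho)_+/h\}$$

into (6.2). By sublinearity, $\Psi(-\nabla\eta)$ vanishes outside the layer $\{\eta_0>0,\ \rho<x_n+2r<\rho+h\}$. In this layer $d=x_n+2r$ and $\Psi(-\nabla\eta)\le Cr/h$. Letting $h\downarrow0$, we obtain

$$\int_{E\cap\{x_n>\rho-2r\}}g\,\eta_0\ge-Cr\,V'(\rho)\ge-CrG.$$

Divide by $r^{n+1}$ and let $r\downarrow0$. By (6.1),

$$g(0)\int_{\{x_n>0\}}(1-x_n-\varepsilon|x'|)_+\,dx\ge0.$$

Hence $g(0)\ge0$. Since $\mathcal F_\varphi=-\mathcal F_\varphi$, symmetry gives $g(0)\le0$. $\square$

*Remark 5.* For the $\ell^1$-norm, Theorem 3 shows that (H) implies $\partial_1\bar u\cdots\partial_n\bar u=0$ almost everywhere for every $p<\infty$. For the Euclidean norm and $n\ge2$, the set $\mathcal F_\varphi$ is empty and the theorem gives no information.

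## References

[1] G. Alberti, A Lusin type theorem for gradients. *J. Funct. Anal.* **100** (1991) 110–118.

[2] G. Alberti, S. Bianchini and G. Crippa, Structure of level sets and Sard-type properties of Lipschitz maps. *Ann. Sc. Norm. Super. Pisa Cl. Sci.* **12** (2013) 863–902.

[3] L. Ambrosio, N. Fusco and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems.* Oxford University Press (2000).

[4] C.A. Antonini, A. Cianchi, G. Ciraolo, A. Farina and V. Maz'ya, Global second-order estimates in anisotropic elliptic problems. arXiv:2307.03052.

[5] C. Boyer, A. Chambolle, Y. De Castro, V. Duval, F. de Gournay and P. Weiss, On representer theorems and convex regularization. *SIAM J. Optim.* **29** (2019) 1260–1281.

[6] K. Bredies and M. Carioni, Sparsity of solutions for variational inverse problems with finite-dimensional data. *Calc. Var. Partial Differential Equations* **59** (2020) 14.

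[7] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert.* North-Holland, Amsterdam (1973).

[8] A. Briani, A. Chambolle, M. Novaga and G. Orlandi, On the gradient flow of a one-homogeneous functional. arXiv:1109.6765.

[9] A. Chambolle, V. Duval, G. Peyré and C. Poon, Geometric properties of solutions to the total variation denoising problem. *Inverse Problems* **33** (2017) 015002.

[10] A. Chambolle, M. Goldman and M. Novaga, Fine properties of the subdifferential for a class of one-homogeneous functionals. arXiv:1210.8168.

[11] A. Cianchi and V. Maz'ya, Second-order $L^2$-regularity in nonlinear elliptic problems. arXiv:1703.07446.

[12] L.C. Evans, *Partial Differential Equations*, 2nd edn. American Mathematical Society, Providence (2010).

[13] U. Guarnotta and S. Mosconi, A general notion of uniform ellipticity and the regularity of the stress field for elliptic equations in divergence form. arXiv:2105.12546.

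[14] K. Jalalzai, Some remarks on the staircasing phenomenon in total variation-based image denoising. *J. Math. Imaging Vision* **54** (2016) 256–268.

[15] C. Kirisits, E. Setterqvist and O. Scherzer, Preservation of piecewise constancy under TV regularization with rectilinear anisotropy. arXiv:1911.11454.

[16] S. Kolasiński and M. Santilli, Perpendicularity and locality for codimension-one varifolds with bounded anisotropic mean curvature. arXiv:2603.21983. (Locality of anisotropic curvature, related to Theorem 3.)

[17] M. Łasica, S. Moll and P.B. Mucha, Total variation denoising in $l^1$ anisotropy. *SIAM J. Imaging Sci.* **10** (2017) 1691–1723.

[18] M. Nikolova, Local strong homogeneity of a regularized estimator. *SIAM J. Appl. Math.* **61** (2000) 633–658.

[19] W. Ring, Structural properties of solutions to total variation regularization problems. *M2AN Math. Model. Numer. Anal.* **34** (2000) 799–810.

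[20] L. Rudin, S. Osher and E. Fatemi, Nonlinear total variation based noise removal algorithms. *Physica D* **60** (1992) 259–268.
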